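\documentclass[a4paper]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amssymb,mathtools,enumitem,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title[Offline training in nonlinear filtering]{Offline training in nonlinear filtering with Gaussian noise: an exponential gain over importance sampling, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
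Importance sampling from the prior needs about $N=e^{aD}$ particles when the information density of $D$ scalar observations is close to $aD$. We prove that offline computation lowers this exponent for every $a>0$. If the noise is Gaussian and the signal has a simulator of polynomial size and range, then bounded filter expectations and the normalizing constant are approximated, on average over the observations, by a ReLU network of size $N^{\theta+o(1)}$ with $\theta=(4+e^{-4a/5})/5<1$. No locality, mixing or weak nonlinearity is assumed. The result concerns the existence of the network, not gradient training. We also prove lower bounds for black-box drifts with polynomial Lipschitz constants. With one observation time, the gain requires an offline phase, and a cost of order $N^{1/2}$ is unavoidable. With two or more, there are models for which no offline training improves the exponent of the bootstrap filter with resampling.
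\end{abstract}
\maketitle

\section{Introduction}
Let a diffusion in $\R^d$ be measured at the times $0<t_1<\dots<t_K=T$:
\begin{align}
 S_t&=S_0+\int_0^t\mu(S_u)\dd u+\int_0^t\sigma(S_u)\dd B_u,\quad t\in[0,T],\label{eq:state}\\
 O_k&=h(S_{t_k})+V_k,\quad k=1,\dots,K.\label{eq:obs}
\end{align}
The vectors $V_k\in\R^{d'}$ are standard Gaussian, independent of each other and of $S$. Any other nondegenerate covariance can be absorbed into $h$. We collect the data in $O\in\R^D$, $D=Kd'$, and seek $\E[\varphi(S_T)\mid O]$ for a bounded function $\varphi$.

A method that applies to every such model is to simulate $N$ trajectories and weight them by their likelihoods. For $K=1$ this is the bootstrap particle filter. When the information density concentrates, the required sample size is $e^{I}$ to leading exponential order, where $I$ is the mutual information between signal and data \cite{CD}. Since $I$ typically grows linearly in $d$, the cost is exponential.

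B{\aa}gmark, Andersson and Larsson \cite{BAL} propose to mitigate this cost by moving the work offline. Their deep BSDE filter is a network which takes the entire observation record as input and is trained before any data arrive. It is intended for strongly nonlinear models, and large savings in online time are reported in \cite{BR}. The error bound in \cite{BAL} involves the time step and a training residual, and does not say how large the network must be. This leaves the premise of the approach open: does an offline phase reduce the exponential cost when the model has no special structure?

We answer this question as follows.
\begin{enumerate}[label=\arabic*.]
\item Suppose that the signal has a simulator of polynomial size and range, and that the information density is at most $aD$ except with small probability. Then a ReLU network of size $\exp(\theta(a)aD+o(D))$ approximates the filter expectation in mean square, where
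\begin{equation}\label{eq:theta}
 \theta(a)=\frac{4+e^{-4a/5}}{5}<1 .
\end{equation}
This is Theorem~\ref{thm:main}. The size accounts for both storage and online arithmetic.
\item For diffusions with Gaussian initial state, additive noise, $d'$ proportional to $d$, and network coefficients with dimension-free Lipschitz constants, the size is $\exp(\theta(I/D)I+o(d))$. If $I$ is proportional to $d$, then importance sampling from the prior with that many particles misses the bulk of the posterior (Corollary~\ref{cor:sde}).
\item We determine limits of the gain for black-box drifts with polynomial Lipschitz constants (Theorem~\ref{thm:lower}). For $K=1$ it can require both stored information and online use of the drift, and the exponent can at most be halved. For $K\ge2$ there are models where the bootstrap filter with resampling has the optimal exponent, even against unlimited offline training.
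\end{enumerate}
By offline training we mean unrestricted precomputation. The networks are still exponentially large, they are very deep, and we do not claim that gradient descent finds them.

\subsection{Earlier work}
\paragraph*{Particle approaches}
The collapse of importance weights in high dimension is analyzed in \cite{BBL}, and the critical sample size is identified in \cite{CD}. Localization removes the dependence on the dimension for local marginals of weakly interacting models \cite{RvH}. Our upper bound uses no structure of this kind.

\paragraph*{Network approaches}
Approximation theorems for filters are available, for example, for conditionally Gaussian signals \cite{HKLY}. The standard route to size bounds in high dimension is to embed a Monte Carlo estimator in a network \cite{GHJW}. For the filter this gives size $e^{I}$, hence no gain. Gupta et al.\ \cite{GJPPX} show that posterior sampling takes exponential time if exponentially hard one-way functions exist. One should therefore not expect a polynomial bound for general models, and the question is which exponent can be attained.

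\paragraph*{Preprocessing approaches}
Hellman's time--memory trade-off \cite{Hel}, made rigorous by Fiat and Naor \cite{FN}, recovers $x$ from the exact value $f(x)$ with the help of precomputed tables. It yields circuits of size $2^{4n/5}\poly(n)$ for inverting efficiently computable functions of $n$ bits \cite{HIW,MP}, and this is the origin of the limit $4/5$ in \eqref{eq:theta}. See \cite{DGYZ,NS} for recent progress on the noiseless problem. We do not use it, and we do not claim that $4/5$ is optimal. Function inversion has also been applied to implicitly given sets \cite{ACDI} and to the storage overhead of nearest neighbor search \cite{McC}. Data-dependent hashing accelerates nearest neighbor search and Gaussian kernel sums \cite{ALRW,CKNS}, but there the sample is stored.

The obstacle in filtering is that the value to be inverted is hidden by noise. Rounding the data at the noise level costs a factor $e^{CD}$, which destroys the gain unless $a$ is large. Our main new tool, Proposition~\ref{prop:index}, overcomes this for every $a>0$ and every prior of polynomial range. It combines stochastic localization \cite{Eld,EM} with the Poisson functional representation \cite{LEG}. Successive coding of a Gaussian diffusion appears in data compression \cite{TSHM}.

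\subsection{Outline of the paper}
Section~\ref{sec:search} turns the Bayesian update into a search among cells of small prior mass. Section~\ref{sec:error} shows how to regenerate the particles in given cells and proves the main theorem. The lower bounds are in Section~\ref{sec:lower}, and open questions in Section~\ref{sec:concl}. The Appendix records the facts about circuits that we use.

\section{A search formulation of the filtering problem}\label{sec:search}
\subsection{Notation}
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The symbols $o(1)$, $O(\cdot)$ and $\poly(D)$ refer to $D\to\infty$. They are uniform over all models once the parameters of the statement are fixed. An event holds \emph{with high probability} if its probability is $1-o(1)$. A circuit is a Boolean circuit, and its size is the number of gates. The size of a ReLU network is the number of its nonzero weights and biases; the depth is not restricted.

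\subsection{The model and its information}
Put $H=(h(S_{t_1}),\dots,h(S_{t_K}))$ and $X=\varphi(S_T)\in[-1,1]^{d_0}$. Then $O=H+V$, where $V\sim\N(0,I_D)$ is independent of $(X,H)$. Define
\[
 L(o,z)=(2\pi)^{-D/2}e^{-\|o-z\|^2/2},\qquad p(o)=\E L(o,H),\qquad i(z,o)=\log\frac{L(o,z)}{p(o)} .
\]
Thus $p(o)$ is the total mass of the unnormalized filter in \cite{BAL}, $i$ is the information density, and $I=\E\, i(H,O)$. We also use
\begin{equation}\label{eq:iota}
 \iota(o)=-\log p(o)-\tfrac D2\log(2\pi e),\qquad\text{so that}\qquad i(H,O)=\iota(O)+\tfrac12(D-\|V\|^2).
\end{equation}
The last term has variance $D/2$. The error of an estimator $\Phi$ is
\[
 \err(\Phi)=d_0^{-1}\,\E\big\|\Phi(O)-\E[X\mid O]\big\|^2 .
\]
The upper bound requires two conditions, with parameters $\beta\ge1$, $a>0$ and $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item\label{c:sim} \textbf{Simulability.} The pair $(X,H)$ is the fixed-point output of a circuit of size at most $D^\beta$ applied to a uniform bit string $\omega$, and $\|H\|\le D^\beta$.
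\item\label{c:inf} \textbf{Information bound.} $\PP(i(H,O)>aD)\le\varepsilon$.
\end{enumerate}
Condition \ref{c:sim} describes the discretized signal that a particle filter simulates. The next lemma connects it to the exact signal.

\begin{lemma}\label{lem:couple}
Suppose that two models can be coupled so that $\|H-H'\|$ and $d_0^{-1}\|X-X'\|^2$ tend to zero in probability. Then the errors of any estimator with values in $[-1,1]^{d_0}$ differ by $o(1)$ in the two models. Moreover, the observations can be coupled so that, with high probability, $O=O'$ and $|\iota(O)-\iota'(O')|\le1$.
\end{lemma}
\begin{proof}
Given both signals, couple $\N(H,I_D)$ and $\N(H',I_D)$ maximally. Then $\PP(O\ne O')\to0$. Hence $\|p-p'\|_{L^1}\to0$, and $p'(O)/p(O)\to1$ in probability. The risks $d_0^{-1}\E\|\Phi(O)-X\|^2$ in the two models differ by $o(1)$, uniformly in $\Phi$. The error is the risk minus the minimal risk, so the same holds for the errors.
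\end{proof}

\subsection{An auxiliary filtering problem}
Assume $\|H\|\le D^\beta$. Let $W$ be a Brownian motion in $\R^D$ independent of $(H,V)$, and put
\[
 U_s=sH+W_s,\qquad m_s=\E[H\mid U_u,\ u\le s],\qquad A_s=\frac12\int_0^s\|H-m_u\|^2\dd u .
\]
The variable $s$ is unrelated to physical time. The innovation $\overline W_s=U_s-\int_0^sm_u\dd u$ is a Brownian motion in the filtration of $U$ \cite{LS}. On $[0,s]$, Brownian motion with constant drift $z$ has the following density with respect to the law of $U$:
\begin{equation}\label{eq:M}
 M_s(z)=\frac{e^{\langle z,U_s\rangle-s\|z\|^2/2}}{\int e^{\langle z',U_s\rangle-s\|z'\|^2/2}\,\PP(H\in\dd z')}
 =\exp\Big(\int_0^s\langle z-m_u,\dd\overline W_u\rangle-\frac12\int_0^s\|z-m_u\|^2\dd u\Big).
\end{equation}
To compare a path with a noisy observation we use, for $\gamma\in(0,1)$, the damped version
\begin{equation}\label{eq:Gamma}
 \Gamma_s(o)=\exp\Big(\gamma\int_0^s\langle o-m_u,\dd\overline W_u\rangle-\frac{\gamma^2}2\int_0^s\|o-m_u\|^2\dd u\Big).
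\end{equation}
Both $\log M_s$ and $\log\Gamma_s$ are quadratic polynomials whose coefficients depend only on the path of $U$. For every path, $M_s$ integrates to one against the law of $H$. For every fixed $o$, we have $\E\Gamma_s(o)=1$.

The following lemma says that $\Gamma_s(O)$ captures a fixed fraction of the information that $U$ carries about $H$, as long as this information stays below that of $O$.

\begin{lemma}\label{lem:loc}
Let $0<r<a$ and $\gamma=1-e^{-2(a-r)}$. There are $s_*,\kappa_0>0$, depending only on $a$ and $r$, with the following property. Fix $\kappa\in(0,\kappa_0]$ and let $\zeta=\inf\{s:A_s\ge(r+3\kappa)D\}$. With high probability, either $\iota(O)<aD$, or $\zeta<s_*$ and
\begin{equation}\label{eq:loc}
 |\log M_s(H)-A_s|\le\kappa D,\qquad \log\Gamma_s(O)\ge\gamma A_s-6s_*\kappa D,\qquad s\in[0,\zeta].
\end{equation}
\end{lemma}
\begin{proof}
Set $c=(e^{(a-r)/2}-1)/2$, $s_*=2a/c^2+2$ and $\kappa_0=\min\{(a-r)/10,c,1\}$. Since $\dd\overline W_u=\dd W_u+(H-m_u)\dd u$, we have
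\[
 \log M_s(H)=A_s+\int_0^s\langle H-m_u,\dd W_u\rangle .
\]
Up to time $\zeta$ the martingale has quadratic variation at most $2aD$. Doob's inequality gives the first bound in \eqref{eq:loc}.

Next we show that $m_s$ stays far from $O$. Let $\rho=e^{a-r-5\kappa}$ and
\[
 E_s=\big\{\iota(O)\ge aD,\ M_s(H)\le e^{(r+4\kappa)D},\ \|O-m_s\|\le\rho\sqrt D\big\}.
\]
The law of $(H,O,U|_{[0,s]})$ has density $M_s(H)$ with respect to the law under which $U$ is independent of $(H,O)$. On $\{\iota\ge aD\}$ we have $p\le(2\pi e)^{-D/2}e^{-aD}$, and a ball of radius $\rho\sqrt D$ has volume at most $(2\pi e\rho^2)^{D/2}$. Therefore
\[
 \PP(E_s)\le e^{(r+4\kappa)D}e^{-aD}\rho^D=e^{-\kappa D}.
\]
By Fubini's theorem and Markov's inequality, the set of $s\le s_*$ for which $E_s$ occurs has measure at most $1/D$ with high probability. Also $\|V\|^2\le(1+\kappa)D$ with high probability.

Suppose that these events occur and that $\iota(O)\ge aD$. For $s\le\zeta\wedge s_*$ outside the exceptional set we then have
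\begin{equation}\label{eq:far}
 \|O-m_s\|>\rho\sqrt D,\qquad\text{and hence}\qquad\|H-m_s\|\ge c\sqrt D .
\end{equation}
Thus $aD\ge A_{\zeta\wedge s_*}\ge\frac12c^2D(\zeta\wedge s_*-1/D)$, which forces $\zeta<s_*$.

Finally, insert $2\langle O-m_u,H-m_u\rangle=\|O-m_u\|^2+\|H-m_u\|^2-\|V\|^2$ in \eqref{eq:Gamma} to obtain
\[
 \log\Gamma_s(O)=\gamma A_s+\frac\gamma2\int_0^s\big((1-\gamma)\|O-m_u\|^2-\|V\|^2\big)\dd u+\gamma\int_0^s\langle O-m_u,\dd W_u\rangle .
\]
We have $(1-\gamma)\rho^2=e^{-10\kappa}$. So the first integrand is at least $-11\kappa D$ when \eqref{eq:far} holds, and at least $-2D$ otherwise. Up to time $\zeta\wedge s_*$, the martingale has quadratic variation at most $4aD+2s_*\|V\|^2$, so its supremum is $o(D)$ in probability. This proves the second bound.
\end{proof}

\subsection{An index for the prior}
We now divide the prior into cells of mass at most about $e^{-rD}$, in such a way that the observation narrows the cell of $H$ down to about $e^{(1-\gamma)rD}$ candidates. The symbol $\bot$ stands for no cell.

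\begin{proposition}\label{prop:index}
Assume \ref{c:sim}. Let $0<r<a$, $\gamma=1-e^{-2(a-r)}$ and $\delta>0$. For large $D$ there are a finite set $\cB$, a map $b$ from the range of $H$ to $\cB\cup\{\bot\}$, and sets $Q(o)\subset\cB$, $o\in\R^D$, such that:
\begin{enumerate}[label=(\alph*)]
\item $|\cB|\le e^{(r+\delta)D}$, $|Q(o)|\le e^{((1-\gamma)r+\delta)D}$, and $\PP(b(H)=\nu)\le e^{1-rD}$ for all $\nu\in\cB$;
\item $\PP\big(\iota(O)\ge aD,\ b(H)\notin Q(O)\big)=o(1)$;
\item $b$ can be evaluated at $n\le e^{O(D)}$ points by a circuit of size $(n+|\cB|)e^{\delta D}$, and $Q(o)$ can be listed from $\poly(D)$ digits of $o$ by a circuit of size $|\cB|e^{\delta D}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $s_*,\kappa_0$ from Lemma~\ref{lem:loc}, and fix $\kappa\le\kappa_0$ with $(6s_*+9)\kappa\le\delta$.

\emph{Step 1: a time grid.} Let $s_0=0$, $s_1=D^{-2\beta}$ and $s_{\ell+1}=(1+D^{-1/2})s_\ell$ for $\ell\ge1$. Stop at the first index $\ell_*$ with $s_{\ell_*}\ge s_*$, so that $\ell_*=O(\sqrt D\log D)$. Clearly $A_{s_1}\le2$. Since
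\[
 H-m_s=-W_s/s+\E[W_s/s\mid U_u,\ u\le s],
\]
we have $\E\|H-m_s\|^4\le48D^2/s^2$. Minkowski's inequality gives $\E(A_{s_{\ell+1}}-A_{s_\ell})^2\le12D$ for $\ell\ge1$. By a union bound, with high probability,
\begin{equation}\label{eq:incr}
 A_{s_\ell}-A_{s_{\ell-1}}\le\kappa D,\qquad \ell=1,\dots,\ell_* .
\end{equation}

\emph{Step 2: a random tree.} The nodes are the sequences $\nu=(k_1,\dots,k_\ell)$ of positive integers with $0\le\ell\le\ell_*$. A node of length $\ell$ carries a path on $[0,s_\ell]$. Given the path of $\nu$, the paths of its children $\nu k$, $k\ge1$, are independent continuations drawn from the conditional law of $U$. Thus the path of each node is distributed as $U$. Write $M_\nu$ and $\Gamma_\nu$ for \eqref{eq:M} and \eqref{eq:Gamma} at the end of that path. Independently for each $\nu$, let $Y_{\nu1}<Y_{\nu2}<\cdots$ be the points of a unit Poisson process. The whole tree is independent of $(H,O)$.

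A point $z$ descends from the root by moving from $\nu$ to the child that minimizes
\begin{equation}\label{eq:race}
 Y_{\nu k}\,M_\nu(z)/M_{\nu k}(z).
\end{equation}
This is the Poisson functional representation \cite{LEG}. The ratio $M_{\nu k}(z)/M_\nu(z)$ is the density of a continuation with drift $z$. By the mapping theorem, the numbers \eqref{eq:race}, marked with their paths, form a unit Poisson process with independent marks distributed as continuations with drift $z$. Hence the selected continuation has drift $z$, the minimum is standard exponential, and the ratio of the two smallest values is uniform on $(0,1)$.

Let $z=H$. Then $H$, $O$ and the selected path have the joint law of $(H,O,U)$, so Lemma~\ref{lem:loc} and \eqref{eq:incr} apply. Let $k_\ell$ be the index selected at level $\ell$, and put $R_\ell=M_{s_\ell}(H)/M_{s_{\ell-1}}(H)$. At each level, each of the following fails with probability $O(1/D)$:
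\begin{itemize}
\item $R_\ell\ge1/D$, because $\E R_\ell^{-1}\le1$;
\item the minimum of \eqref{eq:race} is at most $D$;
\item the logarithms of the two smallest values of \eqref{eq:race} differ by at least $1/D$;
\item $k\le D\max\{Y_{\nu k},1\}$ for all $k$, because $\sum_{k>D}\PP(Y_{\nu k}<k/D)\le\sum_{k>D}(e/D)^k$.
\end{itemize}
With high probability all four hold at all levels, and then $k_\ell\le D^2R_\ell$. If moreover $\iota(O)\ge aD$, then \eqref{eq:loc} and \eqref{eq:incr} give $R_\ell\le e^{3\kappa D}$ and $R_1\cdots R_\ell\le e^{(r+4\kappa)D}$ whenever $s_\ell\le\zeta$. Since $D^{2\ell_*}=e^{o(D)}$, it follows for these $\ell$ that
\begin{equation}\label{eq:prune}
 \max\{k_1,\dots,k_\ell\}\le e^{4\kappa D},\qquad k_1\cdots k_\ell\le e^{(r+5\kappa)D}.
\end{equation}

\emph{Step 3: the index.} Let $\cB$ consist of the root and all nodes that satisfy \eqref{eq:prune}. The number of sequences of length $\ell$ with product at most $w$ is bounded by
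\[
 w^{1+1/D}\Big(\sum_{k\ge1}k^{-1-1/D}\Big)^\ell\le w^{1+1/D}(1+D)^\ell .
\]
Hence $|\cB|\le e^{(r+6\kappa)D}$.

For $\nu\in\cB$ we store $\log Y_\nu$ and the coefficients of $\log M_\nu$ and $\log\Gamma_\nu$. With high probability all these numbers are bounded by $\poly(D)$. Indeed, $\|m_s\|\le D^\beta$, the stochastic integrals have Gaussian tails on a polynomial scale, and $\PP(|\log Y_\nu|>D^2)\le e^{-D^2+O(D)}$. With $\poly(D)$ digits we can therefore compute $\log Y_\nu$, $\log M_\nu(z)$ and $\log\Gamma_\nu(o)$ within $D^{-2}$ for $\|z\|,\|o\|\le2D^\beta$. The observation lies in this ball with high probability.

To define $b(z)$, run the descent within $\cB$ using the computed values. Return the first node where the computed $\log M_\nu(z)$ is at least $rD$, or $\bot$ if there is none. Let $Q(o)$ consist of the nodes whose computed $\log\Gamma_\nu(o)$ is at least $(\gamma r-(6s_*+2)\kappa)D$. If this set exceeds the bound in (a), replace it by the empty set.

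\emph{Step 4: verification.} The event $b(H)=\nu$ implies $M_\nu(H)\ge e^{rD-1}$. For a fixed tree this has probability at most $e^{1-rD}$ by Markov's inequality, so (a) holds. A descent has at most $\ell_*$ rounds, each with at most $e^{4\kappa D}$ table lookups. Thus (c) follows from the batched lookup in Appendix~\ref{app}.

For (b), assume $\iota(O)\ge aD$ and the events above. By \eqref{eq:prune} and the gap between the two smallest values, the computed descent agrees with the exact one while $s_\ell\le\zeta$. At the last such level, $A_{s_\ell}\ge(r+2\kappa)D$ by \eqref{eq:incr}, so $\log M_{s_\ell}(H)\ge(r+\kappa)D$. The descent therefore stops at this level or earlier. At the node $\nu=b(H)$, \eqref{eq:loc} gives $A\ge(r-\kappa)D-1$ and
\[
 \log\Gamma_\nu(O)\ge\big(\gamma r-(6s_*+1)\kappa\big)D-1 .
\]
So $\nu$ passes the test that defines $Q(O)$. Since $\E\Gamma_\nu(o)=1$ for each fixed $\nu$ and $o$, and $O$ is independent of the tree, the expected number of nodes that pass is at most
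\[
 e\,|\cB|\,e^{-(\gamma r-(6s_*+2)\kappa)D}\le e^{1+((1-\gamma)r+\delta-\kappa)D}
\]
on the event $\|O\|\le2D^\beta$. By Markov's inequality, the set is replaced with probability $o(1)$. Thus (b) holds on average over the tree, and we fix a tree with bounded coefficients for which it holds.
\end{proof}

\section{Size and error analysis}\label{sec:error}
The index tells us which particles to evaluate. A table of the particles in each cell would be as large as the whole sample, so we regenerate them instead.

\subsection{Regenerating the particles in a cell}
The next lemma is Hellman's method \cite{Hel}, with the pairwise independent tables of \cite{FN} and the batched lookups of \cite{HIW,MP}. We need a version in which many functions and many targets share the cost of one large table, and we include the proof.

\begin{lemma}\label{lem:hellman}
Let $P$ be a prime, $\Sigma$ a finite set, and $f_1,\dots,f_G\colon\Z_P\to\Sigma$ maps that are at most $D$-to-one. Let $q,\tau$ be positive integers with $32D\tau^2\le P$, and assume $G,P,|\Sigma|,q\le e^{O(D)}$. Suppose that $(\alpha,x)\mapsto f_\alpha(x)$ can be evaluated at $n\le e^{O(D)}$ points by a circuit of size $C_0(n+|\Sigma|)$, where $C_0\ge1$. Then there is a circuit of size
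\begin{equation}\label{eq:hellman}
 C_0\poly(D)\big(Gq\tau^2+GP/\tau+\tau|\Sigma|\big)
\end{equation}
which, given any $Q\subset\Sigma$ with $|Q|\le q$, lists all $(\alpha,x)$ with $f_\alpha(x)\in Q$.
\end{lemma}
\begin{proof}
Fix $f=f_\alpha$, and let $g\colon\Sigma\to\Z_P$ be a uniformly random function. A \emph{table} consists of $n_c=\lfloor P/(8D\tau^2)\rfloor$ chains $x_0,\dots,x_\tau$ with independent uniform starting points and $x_{j+1}=g(f(x_j))$. Only the two ends of each chain are stored. To search for $y\in\Sigma$, compute $g(y)$ and its next $\tau-1$ iterates under $g\circ f$. Take the first of these points that is a stored endpoint, regenerate one chain that ends there, and report its points with value $y$.

Call a chain \emph{clean} if its symbols $f(x_0),\dots,f(x_\tau)$ are distinct and occur on no other chain of the table. If $x$ has position $j<\tau$ on a clean chain, then the search for $f(x)$ follows that chain, meets no earlier endpoint, and reports $x$. We then say that the table covers $x$.

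Fix $x$, a chain, and a position $j<\tau$. Put $u=n_c(\tau+1)D/P$, so that $(\tau+1)u\le1/2$. Generate the other chains first, sampling each value of $g$ when it is first needed. Each of their points is a fresh uniform sample or a repetition, so they contain the symbol $f(x)$ with probability at most $u$. The points of the chosen chain are fresh uniform samples as long as its symbols are new. We require $x_j=x$, and that each of its other $\tau$ points avoids $f(x)$ and all symbols seen so far. At most $n_c(\tau+1)$ symbols are forbidden. Hence the chain is clean and $x_j=x$ with probability at least
\[
 (1-u)^{\tau+1}/P\ge1/(2P).
\]
These events are disjoint for different chains and positions. So the table covers $x$ with probability at least $n_c\tau/(2P)\ge1/(32D\tau)$.

Now take two independent random functions $g',g''$ and build $32D\tau$ tables from $g'+vg''$, $v=1,\dots,32D\tau$, with independent starting points. The tables are pairwise independent, and the number that cover $x$ has mean at least one. By the second moment inequality, it is positive with probability at least $1/2$. Use the same $g',g''$ for all $\alpha$, and repeat the construction independently $\lfloor\log_2(GP)\rfloor+1$ times. By a union bound, some realization covers every $(\alpha,x)$.

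The circuit runs all $Gq\tau\poly(D)$ searches in parallel, in $O(\tau)$ rounds. Each round needs one batched evaluation of the $f_\alpha$ and one batched lookup of the functions $g',g''$. This gives the first and third terms in \eqref{eq:hellman}. The $\poly(D)GP/\tau$ stored endpoints are consulted once, in a single batch, between the forward walks and the regeneration. A final sort removes duplicates.
\end{proof}

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Let $\beta\ge1$ and $a,\varepsilon,\eta>0$, and let $\theta$ be given by \eqref{eq:theta}. There is $D_0$ such that every model with $D\ge D_0$ that satisfies \ref{c:sim} and \ref{c:inf} admits a ReLU network $(\Phi,\Phi_0)\colon\R^D\to[-1,1]^{d_0}\times\R$ of size at most
\[
 \exp\big((\theta(a)a+\eta)D\big)
\]
such that
\[
 \err(\Phi)+\E\min\Big\{1,\Big|\frac{e^{\Phi_0(O)}}{p(O)}-1\Big|\Big\}\le11\varepsilon .
\]
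\end{theorem}

\begin{remark}\label{rem:bb}
The simulator enters the construction only as a subcircuit. The theorem therefore remains true if the simulator and the resulting circuit may contain gates that evaluate a black-box drift. For orientation, $\theta(1/2)\approx0.93$, $\theta(1)\approx0.89$ and $\theta(3)\approx0.82$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The information in the data need not concentrate, so we use one sample for each level of information. Let $\delta=\eta/7$ and $a_j=j\delta$ for the integers $0\le j\le a/\delta+1$. For $j\ge1$ apply Proposition~\ref{prop:index} with $a_j$ in place of $a$ and
\[
 r_j=3a_j/5,\qquad\gamma_j=1-e^{-4a_j/5}.
\]
This gives $\cB_j$, $b_j$ and $Q_j$. Choose a prime $P_j\in[e^{r_jD},2e^{r_jD}]$, and put
\[
 G_j=\lceil e^{(a_j+3\delta)D}/P_j\rceil,\qquad N_j=G_jP_j,\qquad N_0=\lceil e^{3\delta D}\rceil .
\]
Let $\chi_j(z,o)$ be the indicator of $b_j(z)\in Q_j(o)$, and let $\chi_0=1$.

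\emph{The samples.} For each $j$ take $N_j$ uniform seeds that are $D$-wise independent and can be computed from their number by a circuit of size $\poly(D)$; see Appendix~\ref{app}. The samples for different $j$ are independent. Denote the simulated particles by $(X_{jn},H_{jn})$. For $j\ge1$, divide sample $j$ into $G_j$ groups of size $P_j$. The probability that some group has $D$ particles in a common cell is at most
\begin{equation}\label{eq:load}
 G_j|\cB_j|\binom{P_j}{D}e^{(1-r_jD)D}\le e^{O(D)}\frac{(2e)^D}{D!}=o(1).
\end{equation}

\emph{The estimator.} We keep the particles with $\chi_j(H_{jn},o)=1$ and correct for the selection by the balance weights of \cite{VG}. Put $\Lambda(z,o)=\sum_jN_j\chi_j(z,o)>0$. For a function $\psi$ with $|\psi|\le1$ define
\[
 Z_\psi(o)=\sum_j\sum_{n=1}^{N_j}\chi_j(H_{jn},o)\frac{L(o,H_{jn})}{\Lambda(H_{jn},o)}\psi(X_{jn}).
\]
We estimate $\pi_o(\psi)=\E[\psi(X)\mid O=o]$ by $Z_\psi/Z_1$, with $\psi$ running through the coordinates of $X$, and $p(o)$ by $Z_1$.

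\emph{The error.} Let $\mathcal G(o)=\{z:\Lambda(z,o)\ge e^{i(z,o)+\delta D}\}$ and $e(o)=\PP(H\notin\mathcal G(o)\mid O=o)$. We claim that
\begin{equation}\label{eq:good}
 \E\,e(O)\le\varepsilon+o(1).
\end{equation}
By \ref{c:inf} and \eqref{eq:iota}, we have $i(H,O)\le aD$ and $|i(H,O)-\iota(O)|\le\delta D$ outside an event of probability $\varepsilon+o(1)$. In that case $j=\max\{0,\lfloor\iota(O)/(\delta D)\rfloor\}$ is one of our levels, and $N_j\ge e^{i(H,O)+\delta D}$. The number of levels is fixed, so Proposition~\ref{prop:index}(b) gives $\chi_j(H,O)=1$ outside a further event of probability $o(1)$. This proves \eqref{eq:good}.

Fix $o$ and take expectations over the samples. Split $Z_\psi/p(o)$ according to whether $H_{jn}\in\mathcal G(o)$. The first part has mean within $e(o)$ of $\pi_o(\psi)$. By pairwise independence, its variance is at most
\[
 \E\Big[\mathbf 1_{\mathcal G(o)}(H)\frac{e^{2i(H,o)}}{\Lambda(H,o)}\Big]\le e^{-\delta D}\,\E e^{i(H,o)}=e^{-\delta D}.
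\]
The second part has absolute mean at most $e(o)$. Hence
\[
 \E\big|Z_\psi/p(o)-\pi_o(\psi)\big|\le2e(o)+e^{-\delta D/2}.
\]
Since $|Z_\psi|\le Z_1$, we also have
\[
 \big|Z_\psi/Z_1-\pi_o(\psi)\big|^2\le2\big|Z_\psi/p(o)-\pi_o(\psi)\big|+2\big|Z_1/p(o)-1\big| .
\]
Integrating over $o$ and using \eqref{eq:good}, the sum of the two errors in the theorem has mean at most $10\varepsilon+o(1)$. By \eqref{eq:load}, we can fix samples for which this bound holds and no group has $D$ particles in a common cell.

\emph{The size.} Fix $j\ge1$ and number the particles in each group by $\Z_{P_j}$. Let $f_\alpha(x)$ be the cell of particle $x$ in group $\alpha$. If that particle has no cell, let $f_\alpha(x)$ be the dummy symbol $x$. These maps take values in $\Sigma=\cB_j\sqcup\Z_{P_j}$ and are at most $D$-to-one. By \ref{c:sim} and Proposition~\ref{prop:index}, Lemma~\ref{lem:hellman} applies for large $D$ with
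\[
 C_0=e^{\delta D}\poly(D),\qquad q=\lceil e^{((1-\gamma_j)r_j+\delta)D}\rceil,\qquad\tau=\lceil e^{\gamma_jr_jD/3}\rceil .
\]
It lists exactly the particles with $\chi_j(H_{jn},o)=1$. The terms $G_jq\tau^2$ and $G_jP_j/\tau$ are $O(e^{(a_j-\gamma_jr_j/3+4\delta)D})$, while $\tau|\Sigma|=O(e^{(4r_j/3+\delta)D})$. By the choice of $r_j$,
\[
 a_j-\frac{\gamma_jr_j}{3}=\theta(a_j)a_j,\qquad\frac{4r_j}{3}=\frac{4a_j}{5}\le\theta(a_j)a_j .
\]
The function $x\mapsto\theta(x)x$ has derivative in $(0,1]$, and $a_j\le a+\delta$. So the circuit has size at most $\poly(D)e^{(\theta(a)a+6\delta)D}$.

At most $DG_jq$ particles are listed at level $j\ge1$, and $N_0$ at level zero. Computing the sets $Q_j(o)$, the values of $\Lambda$ and the weighted sums therefore fits within the same bound. By Appendix~\ref{app}, rounding and conversion to a ReLU network change the size by a factor $\poly(D)$ and the error by $o(1)$. Since $\eta=7\delta$, the theorem follows.
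\end{proof}

\subsection{Application to diffusions}
For regular diffusions the information density concentrates, and the comparison with importance sampling holds model by model.

\begin{corollary}\label{cor:sde}
Fix $T$, $K$, $c_0\ge1$ and $\eta>0$. Consider \eqref{eq:state}--\eqref{eq:obs} with $S_0\sim\N(0,I_d)$, $d/c_0\le d'\le c_0d$, and a constant matrix $\sigma\in\R^{d\times d}$ of operator norm at most $c_0$. Let $\mu$, $h$ and $\varphi\colon\R^d\to[-1,1]^{d_0}$ be $c_0$-Lipschitz ReLU networks whose sizes, parameters and values at the origin are bounded by $d^{c_0}$. Then the following hold, uniformly as $d\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For large $d$, some ReLU network of size at most $\exp(\theta(I/D)I+\eta d)$ has error at most $\eta$.
\item The set of trajectories with $i(H,O)\ge I-\eta d/2$ has posterior mass tending to one in probability. With high probability, it contains none of $N\le e^{I-\eta d}$ trajectories drawn from the prior independently of $O$.
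\end{enumerate}
\end{corollary}
\begin{proof}
By Gr\"onwall's lemma, a Cameron--Martin shift of $(S_0,B,V)$ changes $O$ by at most a constant times the norm of the shift. The Gaussian Poincar\'e inequality gives $\Var f(O)\le C\,\E\|\nabla f(O)\|^2$, with $C$ independent of $d$. Since $\nabla\log p(O)=-\E[V\mid O]$, we get $\Var\iota(O)\le CD$. Hence $i(H,O)-I=o(d)$ in probability, by \eqref{eq:iota}. Applying the same inequality to the coordinates gives $I\le\frac12\E\|H-\E H\|^2\le CD$.

The first assertion in (b) follows from the concentration. For each $o$ we have $\E e^{i(H,o)}=1$, so the set in (b) has prior mass at most $e^{-I+\eta d/2}$. A union bound gives the second assertion.

For (a), the strong error of the Euler--Maruyama scheme is at most $\poly(d)$ times the square root of the step. Use $\poly(d)$ steps and digits, and truncate at a polynomial radius. This gives a model that satisfies \ref{c:sim} for a fixed $\beta$, and whose $(X,H)$ differs from the exact one by $o(1)$ in probability. By Lemma~\ref{lem:couple} and \eqref{eq:iota}, its information density is also $I+o(d)$ in probability. Let $\delta>0$ be small, and choose $a\in\delta\mathbb N$ with $I/D+\delta\le a\le I/D+2\delta$. Only finitely many values of $a$ occur, and $\theta(a)a\le\theta(I/D)I/D+2\delta$. Theorem~\ref{thm:main} and Lemma~\ref{lem:couple} now give (a).
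\end{proof}

No ellipticity or H\"ormander condition is needed. Part (b) covers the bootstrap filter when $K=1$. It also covers every $K$ when $\sigma=0$, since resampling then only copies the initial trajectories. In general resampling can lower the cost, and the next section shows that offline training need not improve on it.

\section{Lower bounds}\label{sec:lower}
An \emph{$(m,q)$-method} for a family of models consists of two phases. The offline phase has unlimited access to the drift and unlimited computing power, and it stores $m$ bits. The online phase is the same for all models in the family. It receives these bits and $O$, and may evaluate the drift and its derivatives at $q$ adaptively chosen points. It may be randomized, and all its other computations are free. A trained density network with finite precision weights, as in \cite{BAL}, followed by any normalization that does not call the drift, is a method with $q=0$.

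\begin{theorem}\label{thm:lower}
Fix $K\ge1$ and $a>0$. For all large $n$, with $N=2^n$, there is a finite family of models \eqref{eq:state}--\eqref{eq:obs} with the following properties. They share the dimension $d=O(n)$, the times $t_k=k$, the law $S_0\sim\N(0,I_d)$, the matrix $\sigma=I_d$, a coordinate projection $h$, and a test function $\varphi\colon\R^d\to[-1,1]$. The drifts are smooth with bounded derivatives and Lipschitz constants $\poly(d)$.
\begin{enumerate}[label=(\alph*)]
\item The bootstrap filter with multinomial resampling and $nN$ particles has error $o(1)$ on every model in the family. So does a $(0,nN)$-method.
\item Every $(m,q)$-method with error at most $1/10$ on all models in the family satisfies
\[
 q\ge N/10\qquad\text{or}\qquad(m+1)(q+1)\ge N^K/50 .
\]
\item If $K=1$, then $D=\lceil a^{-1}\log N\rceil$. For every $\eta>0$ and large $n$, some method with $m+q\le N^{\theta(a)+\eta}$ has error at most $\eta$ on all models in the family.
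\end{enumerate}
\end{theorem}

For $K=1$, methods with $m=0$ or $q=0$ thus have cost of order at least $N$, while the best combined method has cost between order $N^{1/2}$ and $N^{\theta(a)+o(1)}$. For $K\ge2$, every method has $\max\{m,q\}+1\ge N/10$, which matches (a) up to a factor of order $d$. A method with $q=0$ then needs order $N^K$ bits.

\subsection{The models}
In each time interval the signal draws $n$ fresh random signs. It displays the first $K-1$ blocks of signs, and finally a function of all $K$ blocks. The displayed blocks act as a salt, the standard defense against precomputation in cryptography \cite{DGK}.

Let $n'=\lceil a^{-1}\log N\rceil$ and $v=\lceil e^{2a}\rceil$, so that $v^{n'}\ge N^2$. Consider maps
\[
 F=(F_0,F_1)\colon(\{\pm1\}^n)^K\to\{\pm1\}\times\{1,\dots,v\}^{n'} .
\]
Call $\xi=(\xi^1,\dots,\xi^K)$ \emph{ambiguous} if another point with the same first $K-1$ blocks has the same value of $F_1$. The family is indexed by those $F$ for which at most a fraction $1/n$ of the points are ambiguous. By Markov's inequality, a uniformly random $F$ belongs to the family with probability at least $1-n/N$.

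Fix smooth functions $\chi,\psi\colon\R\to[0,1]$ and $g\colon\R\to[-1,1]$ as follows. The function $\chi$ vanishes on $(-\infty,-0.6]$ and equals one on $[-0.5,\infty)$. The function $\psi$ vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The function $g$ is odd and satisfies $g(x)\ge\min\{x,1\}$ for $x\ge0$.

The state consists of a clock $c\in\R$, registers $z^1,\dots,z^K\in\R^n$, and an output $y=(y_0,\dots,y_{n'})$. With $\lambda=n^{10}$ and an independent Brownian motion in each coordinate, let
\begin{align*}
 \dd c&=\lambda\dd t+\dd B^c,\\
 \dd z^k_l&=\lambda\big(n\,\chi(c/\lambda-k)\,g(n^2z^k_l)-z^k_l\big)\dd t+\dd B^{k,l},\\
 \dd y&=\lambda\big(n\widetilde F(z)-y\big)\dd t+\dd B^y,\qquad
 \widetilde F(z)=\sum_\xi F(\xi)\prod_{k,l}\psi(\xi^k_lz^k_l).
\end{align*}
We observe $h=(z^1,\dots,z^{K-1},y_1,\dots,y_{n'})$, and $\varphi$ is $y_0$ clipped to $[-1,1]$. Near any point, at most one term of $\widetilde F$ is nonzero. Hence the drift has the stated regularity, and one evaluation reveals at most one value of $F$. Conversely, any value of $F$ is obtained from one evaluation.

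Call a state \emph{regular at time $0$} if all its coordinates are bounded by $n^2$. For $k\ge1$, call it \emph{regular at time $k$ with signs $\xi^1,\dots,\xi^k$} if $|c-\lambda k|\le(k+1)n^2$ and each other coordinate is within $n^{-2}$ of its ideal value. The ideal value of $z^j$ is $n\xi^j$ for $j\le k$ and zero for $j>k$. The ideal value of $y$ is zero for $k<K$ and $nF(\xi)$ for $k=K$.

\begin{lemma}\label{lem:latch}
Start from a regular state at time $k-1$. For large $n$, the transition can be coupled with a uniform $\xi^k\in\{\pm1\}^n$ so that, with probability at least $1-e^{-n^2}$, the state at time $k$ is regular with the old signs followed by $\xi^k$.
\end{lemma}
\begin{proof}
By Gaussian maximal inequalities, the following hold except with probability $e^{-n^3}$. The clock noise on $[k-1,k]$ is at most $n^2$. In every other coordinate, $|\int_{t'}^te^{-\lambda(t-u)}\dd B_u|\le n^{-3}$ for all $k-1\le t'\le t\le k$. On this event all coordinates of $z$ and $y$ stay bounded by $n^2+1$. The factor $\chi$ equals one for registers $j<k$ and zero for registers $j>k$. For register $k$ it is zero until time $k-0.7$ and one from time $k-0.4$.

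Registers $j>k$ relax linearly to zero. If $\chi=1$ and a register coordinate has modulus at least $2n^{-2}$, then it relaxes linearly to $n$ times its sign. Indeed, by the noise bound it cannot return to $[-n^{-2},n^{-2}]$. This handles registers $j<k$.

For register $k$, condition on the clock path. From time $k-0.4$, the drift points away from zero in $(-2n^{-2},2n^{-2})$. It\^o's formula for the square shows that the mean exit time from this interval is at most $4n^{-4}$, from any starting point. By the Markov property, the exit time exceeds $0.1$ with probability at most $2^{-\lfloor n^4/80\rfloor}$. So from time $k-0.2$ each coordinate is within $n^{-2}$ of $\pm n$.

At time $k-0.7$ the coordinates of register $k$ are independent Gaussians, with variance of order $1/\lambda$ and means at most $n^2e^{-0.3\lambda}$. Their law is within $e^{-n^3}$ in total variation of the centered one. The later dynamics are invariant under a change of sign in any one coordinate. Hence the new signs are uniform up to this error.

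Finally, $\widetilde F(z)$ is constant on $[k-0.2,k]$. It equals zero if $k<K$, because $z^K$ is near zero, and $F(\xi)$ if $k=K$. So $y$ relaxes to its ideal value.
\end{proof}

The \emph{skeleton} is the model in which $\xi$ is uniform and the observed coordinates and $y_0$ take their ideal values. In particular $X=F_0(\xi)$. By Lemma~\ref{lem:latch}, Lemma~\ref{lem:couple} applies to the diffusion and its skeleton, uniformly in $F$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Part (a).} By Lemma~\ref{lem:latch} and a union bound, the signal and all particles are regular at all observation times with high probability. Suppose that all particles have the true signs at time $k-1$. With high probability, at least one of the $nN$ particles then draws the true $\xi^k$, and its log-likelihood is at least $-Cn$. A particle whose ideal observation differs from the true one is off by at least $n$ in some coordinate. With high probability, all such particles have log-likelihood at most $-n^2/8$. Their total normalized weight is at most $e^{-n^2/8+O(n)}$, so none of them survives resampling.

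For $k<K$, the surviving particles therefore have the true signs. At time $K$ the same holds unless $\xi$ is ambiguous. Hence the filter returns $F_0(\xi)+o(1)$ with high probability, and both its risk and its error are $o(1)$. The argument also applies to particles simulated from the skeleton. These need one drift evaluation each, at time $K$ only, which gives the $(0,nN)$-method.

\emph{Part (b).} This is Yao's bound \cite{Yao} in its salted form \cite{DGK}. We prove it by the multi-instance argument; see \cite{CGLQ}. By (a), the minimal risk is $o(1)$. So the sign of an estimate with error at most $1/10$ equals $F_0(\xi)$ with probability at least $0.9-o(1)$, also in the skeleton. Skeleton observations can be generated from $(\xi^1,\dots,\xi^{K-1},F_1(\xi))$. We obtain an algorithm with $m$ stored bits and $q$ queries to $F$ that predicts $F_0(\xi)$ from this input. For uniformly random $F$ and $\xi$, it succeeds with probability at least $0.89$.

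Run it on $J=10(m+1)$ independent points $\xi$, with the same $F$. By Jensen's inequality, all runs succeed with probability at least $0.89^J$. Hence there is one fixed string of $m$ bits, independent of $F$, with which all runs succeed with probability at least $2^{-m}0.89^J\ge0.8^J$.

Use that string, and reveal $\xi$ and $F(\xi)$ after each run. Given the earlier runs, $F$ is known at no more than $J(q+1)$ points and is uniform elsewhere. The next $\xi$ is a known point with probability at most $J(q+1)/N^K$. Otherwise we may generate $F$ by taking a uniform extension $F'$ of the known values and replacing $F'(\xi)$ by an independent uniform pair $(w_0,w_1)$. The run with oracle $F'$ and input $(\xi^1,\dots,\xi^{K-1},w_1)$ is independent of $(\xi^K,w_0)$. It queries $\xi$ with probability at most $q/N$ and outputs $w_0$ with probability $1/2$. Unless it queries $\xi$, it coincides with the actual run. Multiplying the conditional success probabilities of the $J$ runs gives
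\[
 0.8\le\frac12+\frac qN+\frac{10(m+1)(q+1)}{N^K},
\]
which implies (b).

\emph{Part (c).} In the skeleton, $p(o)\ge N^{-1}L(o,H)$, so $i(H,O)\le\log N\le aD$. The skeleton has a simulator of polynomial size and range that makes one drift evaluation. Apply Theorem~\ref{thm:main} and Remark~\ref{rem:bb}, and store a description of the resulting circuit. Lemma~\ref{lem:couple} transfers the error bound to the diffusion. \qed

\section{Conclusion and outlook}\label{sec:concl}
With Gaussian observation noise and a polynomial simulator, an offline-constructed network attains a smaller exponent than importance sampling from the prior whenever the information is proportional to the number of observed coordinates. This holds however nonlinear the signal is. For black-box drifts, the gain can require the model to be evaluated online. It also need not extend to filters with resampling, because earlier observations can make the precomputed tables useless.

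Three questions remain open. The first is the optimal exponent for one observation time, which we have placed between $1/2$ and $\theta(a)$. The corresponding gap for noiseless inversion is a long-standing problem \cite{CK}. The second is which dynamical assumptions restore a gain over resampling on long horizons. The third is whether a gain of this generality can be obtained with networks of moderate depth, or by gradient training.\appendix
\section{Implementation details}\label{app}
\subsection{Batched lookup}
Suppose that a fixed table has $w\le e^{O(D)}$ entries, with keys and values of $\poly(D)$ bits. Then $n\le e^{O(D)}$ simultaneous lookups can be made by a circuit of size $(n+w)\poly(D)$. Sort the entries and the requests together by key, with entries first, using Batcher's network \cite{Bat}. In one pass, copy each value to the following requests with the same key. Then sort the requests back into their original order. Lists of variable length are padded with blanks and compacted by sorting.

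\subsection{Seeds and arithmetic}
The values of a uniformly random polynomial of degree less than $D$ over $\mathbb F_{2^w}$ are uniform and $D$-wise independent. Take $w=\poly(D)$ larger than both the seed length and $\log_2N_j$, and truncate the values to the seed length. Each seed is then computed from its number by a circuit of size $\poly(D)$.

To evaluate $Z_\psi/Z_1$ and $\log Z_1$, compute the logarithms of the weights within $D^{-2}$, subtract their maximum, and exponentiate within $e^{-D^2}$. There are $e^{O(D)}$ terms, so the results have error $o(1)$ for $\|o\|\le2D^\beta$. Each term costs $\poly(D)$ gates. Rounding in $b_j$ and $Q_j$ causes no bias, because $\Lambda$ is defined from the rounded maps.

\subsection{Conversion to ReLU networks}
On bits, $x\wedge y=\max\{x+y-1,0\}$ and $\neg x=1-x$. Thus a circuit is a ReLU network of proportional size. After an affine scaling of $[-2D^\beta,2D^\beta]$ to $[0,1]$, input digits are extracted by the recursion $x\mapsto2x-\mathbf 1_{\{x\ge1/2\}}$. Replace the indicator by a ramp of width $2^{-D}$. The first $\poly(D)$ digits are then exact outside a set of measure $\poly(D)2^{-D}$ in each coordinate. The coordinates of $O$ have densities bounded by one, so all digits are exact with high probability. Clipping $\Phi$ to $[-1,1]^{d_0}$ bounds the contribution of the exceptional event by $o(1)$.

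\end{document}
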